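# Consistent Conjectural Variations Beyond Affine Conjectures: Multiplicity & Universality in Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-player quadratic games with strongly convex costs are constructed in which consistent conjectural variations equilibria behave very differently inside and outside the affine class. Within that class, each game has exactly one stable equilibrium. For real-analytic conjectures on compact action boxes, with stability measured in an analytic norm, the number of stable equilibria is shown to be unbounded at one fixed dimension. When the dimension may grow, conjecture revision is shown to follow any $C^1$ map on a trapping region, with a fixed delay and an arbitrarily small error per step. The equilibria satisfy the consistency equations throughout the boxes, and every response is a global minimizer there.

## 1 Introduction

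An agent that expects its opponent to react will optimize against a model of that reaction. Such a model is called a conjecture. At a consistent conjectural variations equilibrium (CCVE), each conjecture is the opponent's actual reaction. Consistency was proposed as a way to select among conjectures, so it matters how many consistent conjectures there are and whether learning finds them.

The answer depends on the formulation. Bresnahan (1981) obtained uniqueness among polynomial conjectures in a linear-quadratic duopoly, and Robson (1983) examined analytic ones; see also Figuières et al. (2004). Under a generalized notion of consistency, every outcome can be supported (Klemperer and Meyer, 1988). In machine learning, consistent opponent-aware updates need not be unique (Willi et al., 2022). Recent work learns nonlinear conjectures (Morri et al., 2025a), designs conjectures that are consistent at a target point (Morri et al., 2025b), and observes convergence to CCVE in human–machine experiments (Chasnov et al., 2023).

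The closest work is that of Calderone et al. (2023). For quadratic games of any dimension, they identify the revision of *affine* conjectures with a linear fractional transformation (LFT). Under a spectral gap, they show that stability singles out one equilibrium. We ask how much of this selection result survives when the costs stay quadratic but conjectures may be nonlinear.

**Contributions.** We work with real-analytic conjectures on compact boxes, and measure stability in the supremum norm on a complex neighborhood. All our games have strongly convex quadratic costs and a unique stable affine CCVE, whose LFT multipliers are as small as desired.

- For every $J$, an open set of such games on $\mathbb R^{3201}\times\mathbb R^{3201}$ has at least $J$ stable non-affine CCVE with distinct outcomes (Theorem 1). Thus uniqueness cannot be replaced by any bound depending only on the dimension. To our knowledge, no quadratic game with even two stable CCVE in this sense has been published.
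- In large enough dimension, the players' actions can follow any $C^1$ map on a trapping region, with a fixed delay and small error per step, for all time (Theorem 2).

The second result is in the spirit of Smale (1976) for competing species and Andrade et al. (2021) for replicator dynamics, and like the latter it begins with polynomial approximation. Here the state of the simulated system is stored in Taylor coefficients of the conjectures.

## 2 Preliminaries

Player $i\in\{1,2\}$ chooses $x_i$ in a compact box $X_i\subset\mathbb R^d$ to minimize a quadratic cost $f_i(x_1,x_2)$ with Hessian $M_i$. Its conjecture is a map $c_{-i}:X_i\to X_{-i}$.

**Definition 1.** A map $c_i:X_{-i}\to X_i$ is the *response* to $c_{-i}$ if two conditions hold. First, its graph is the set of all $x\in X_1\times X_2$ satisfying
$$D_{x_i}f_i(x)+D_{x_{-i}}f_i(x)\,Dc_{-i}(x_i)=0.\tag{1}$$
Second, at each such $x$ the function
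$$x_i'\mapsto f_i\big(x_i',\,x_{-i}+c_{-i}(x_i')-c_{-i}(x_i)\big)$$
has $x_i$ as its only minimizer on $X_i$, with positive definite Hessian there. A *CCVE* is a pair of mutual responses together with a point on both graphs, called its *outcome*.

Equation (1) is the consistency identity of Başar and Olsder (1998) used by Calderone et al. (2023). At the outcome, the second condition gives their optimality requirement on the action sets $X_i$.

### 2.1 Conjecture Dynamics

In round $k$, let $c_2^k$ be the response to $c_1^k$, and let $c_1^{k+1}$ be the response to $c_2^k$. Player 1's action $x_1(k)$ minimizes $f_1(\cdot,c_2^k(\cdot))$ over $X_1$.

A response involves a derivative of the conjecture, so we use analytic norms. Each game comes with closed complex polydiscs $\Omega_i\supset X_i$. Let $\mathcal C_i$ be the space of maps $\Omega_{-i}\to\mathbb C^d$ that are continuous, holomorphic inside, and real at real points, with the supremum norm.

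**Definition 2.** A CCVE $(c_1,c_2)\in\mathcal C_1\times\mathcal C_2$ is *stable* if there are $C$ and $\xi<1$ such that, from every $c_1^0$ near $c_1$, the iteration is defined in $\mathcal C_1\times\mathcal C_2$ and
$$\|c_i^k-c_i\|\le C\xi^k\|c_1^0-c_1\|,\qquad i=1,2,\quad k\ge0.$$

For $\delta\in(0,1)$, call a game *$\delta$-regular* if $M_1,M_2\succ0$ and it has an affine CCVE at which the linearized iteration of slopes has spectral radius below $\delta$. A stable fixed point of the slope iteration corresponds to the $d$ eigenvalues of $M_2^{-1}M_1$ of largest modulus (Calderone et al., 2023, Theorem 5). A $\delta$-regular game therefore has exactly one CCVE that is stable within the affine class.

### 2.2 Warm-Up: A Signal with Three Legs

In a suitable limit, the main part of our response map is $\psi\mapsto D\psi(Kv)^\top Gv$, for matrices $K,G$ that we choose. Write $\mathbf e[j]$ for the unit vector of coordinate $j$. We arrange that
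$$z\,a_tb_t\,\mathbf e[a_{t-1}]\ \longmapsto\ z\,a_{t+1}b_{t+1}\,\mathbf e[a_t].$$
The coefficient $z$ is thus carried by three "legs," which take turns being differentiated. A factor $a_t$ must be differentiated, because otherwise $K$ sets it to zero. Hence a monomial dies if two of its legs are due at once.

We give different signals incompatible schedules, so that all unintended monomials die. A nonlinear gate then squares and mixes the surviving signals.

## 3 Construction of the Games

### 3.1 Target Dynamics

Let $\mathcal Z$ be the space of $W$-tuples of functions of $s$ that are continuous on the closed unit disc, holomorphic inside, and real on the real axis. It carries the supremum norm. Fix an even integer $T>22$ with
$$9W^2(T+5)(8/9)^{(T-22)/4}<1.\tag{2}$$
A *program* is a map of $\mathcal Z$ of the form
$$\mathcal F(z)(s)=\big[\Lambda z+Q(pz^2)+\lambda\gamma^\top z'\big](\nu s),\qquad \nu=\kappa^{2T},\quad 0<\kappa<\tfrac1{200}.\tag{3}$$
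Here $\Lambda,Q\in\mathbb R^{W\times W}$, $\lambda,\gamma\in\mathbb R^W$, the entries of $p$ are real affine functions of $s$, and $pz^2$ is taken entrywise.

A bounded set $Z\subset\mathcal Z$ is *trapping* if it contains a uniform neighborhood of $\mathcal F(Z)$. A fixed point is *attracting* if the derivative there has spectral radius below one. Through Section 6 we fix a program, a trapping set $Z$, and $R>\sup_Z\|z\|$.

### 3.2 Schedules

We call the indices $m=1,\dots,W$ *lanes*.

**Lemma 1 (Schedules).** There are letters $\omega_t^m\in\{1,2,3\}$, $2\le t\le 2T-1$, such that:

a. Consecutive letters in a lane differ, and $(\omega_T^m,\omega_{T+2}^m,\omega_{T+4}^m)=(1,2,3)$.

b. Let $\Delta$ be even, $|\Delta|\le T+4$, and $(m',\Delta)\ne(m,0)$. Then every pair of letters occurs as $(\omega_t^m,\omega_{t+\Delta}^{m'})$ for some even $t$ with $t,t+\Delta\in[4,2T-4]$.

*Proof.* Choose the unprescribed letters at even positions independently and uniformly. There are at most $9W^2(T+5)$ requirements in (b).

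Each requirement has at least $(T-10)/2$ candidate pairs of positions, of which at most six involve a prescribed letter. The remaining pairs are the edges of a union of paths, so at least $(T-22)/4$ of them are disjoint. These succeed independently with probability $1/9$. By (2), some choice meets every requirement. Finally, give each odd position a letter different from its neighbors. ∎

### 3.3 Costs and Action Sets

The coordinates are $s_1,s_2$ and $a_t^m,b_t^m$, where the *stage* $t$ is taken modulo $2T$. Player $i$ owns $s_i$ and the stages $t\equiv i\pmod 2$. Thus
$$d=2WT+1.$$
The name of a coordinate also denotes that entry of the argument of a function.

Define a linear map $K$ and an affine map $w^0(v)=g+Gv$ by the following table.

| Step | $(Kv)_{b_t^m}$ | $w^0_{a_{t-1}^m}(v)$ |
|---|---|---|
| $t=0$ | $a_1^m$ | $\pi_m:=p_m(\kappa s_1)+b_1^m$ |
| $t=1$ | $\sum_l a_2^l$ | $\gamma_m+\sum_l\Lambda_{lm}b_2^l$ |
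| $t=2$ | $a_3^m$ | $\sum_l b_3^l$ |
| $3\le t\le2T-2$, $\ \omega_{t+1}^m=\omega_{t-1}^m$ | $b_{t+1}^m$ | $a_{t+1}^m$ |
| all other $t$ | $a_{t+1}^m$ | $b_{t+1}^m$ |

In addition, set
$$w^0_{b_0^m}=\tfrac12\sum_lQ_{lm}b_2^l,\qquad (Kv)_{s_1}=\kappa s_2,\qquad (Kv)_{s_2}=\bar s:=\kappa s_1+\kappa^{-2}\sum_l\lambda_la_3^l.$$
All other components are zero. The matrix $K$ exchanges the two players' spaces, and $G$ preserves each. We omit player subscripts on such maps.

Assign heights $h(a_t^m)=t$ and $h(b_t^m)=2T+t$ for $0\le t<2T$, and $h(s_i)=4T$. By inspection, $G_{oj}\neq0$ implies $h(j)\ge h(o)+2$. Put
$$N=\operatorname{diag}(\epsilon^{2h(j)}),\qquad \Gamma=\epsilon I-G-NG^\top N^{-1},\qquad w(v)=g-\Gamma v.$$
These are polynomial in $\epsilon$. At $\epsilon=0$ we have $w=w^0$, and $N$ is the projection onto the coordinates $a_0^m$.

For $\epsilon>0$, let $u_i=x_i-Kx_{-i}$ and define
$$f_i=\tfrac12u_i^\top N^{-1}u_i+\tfrac12u_{-i}^\top N^{-1}\Gamma u_{-i}-g^\top N^{-1}u_{-i}.\tag{4}$$

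Let $\beta=1/100$. We use the norm $\|x\|=\max_j|x_j|/r_j$, with radii independent of the lane and of $\epsilon$, chosen in this order:

1. Take $r_{s_i}=1$ and $r_{a_t}=r$ for $t\ne0$, where $\kappa^{-2}r\sum_l|\lambda_l|<1/200$.
2. Take $r_{b_0}=r_{b_1}=200Wr$.
3. Take $r_{a_0}$ so large that
$$R\,r_{b_0}\Big(\max_{m,\,|s|\le1}|p_m(s)|+3r_{b_1}\Big)\le\tfrac12\beta r_{a_0}.\tag{5}$$
4. For $t=2T-1,\dots,2$, take $r_{b_t}=200\max(r_{a_{t+1}},r_{b_{t+1}})$.

Then $\|K\|<\beta$, so $x\mapsto u$ is a change of coordinates. Let $X_i$ be the real ball of radius $1/4$, and $\Omega_i$ the complex ball of radius $2$.

**Lemma 2 (Affine Dynamics).** For each $\delta\in(0,1)$, the game (4) is $\delta$-regular for all small $\epsilon>0$.

*Proof.* The matrix $S=N^{-1/2}GN^{1/2}$ is $O(\epsilon^2)$. Hence $N^{-1/2}\Gamma N^{1/2}=\epsilon I-S-S^\top$ is symmetric, with eigenvalues $\epsilon+O(\epsilon^2)$. It follows that $N^{-1}\Gamma\succ0$ and $M_1,M_2\succ0$.

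Equation (1) says that $df_i(x)$ vanishes on the tangent space of the conjectured graph above $x_i$. For the graph $u_{-i}=N\Psi u_i+\text{const}$, it reads $u_i=N\Psi^\top(g-\Gamma u_{-i})$. Thus $c_i(x_{-i})=Kx_{-i}$ is a CCVE. The matrix $\Psi$ is a local coordinate on slopes near it, and one round sends $\Psi$ to $\Gamma^\top\Psi\Gamma$. This map has spectral radius $O(\epsilon^2)$. ∎

## 4 Conjecture Dynamics: Graph Form

Let $\mathcal B$ denote the space of maps from one player's complex unit ball to the other player's space that are continuous and holomorphic inside. It carries the supremum norm. A real $\psi\in\mathcal B$ *represents* $c_{-i}$ if the graph of $c_{-i}$ is given by $u_{-i}=N\psi(u_i)$.

Fix $\epsilon>0$. Suppose $\psi$ is defined on the ball of radius $\varrho\in\{1,3\}$ and $\|N\psi\|\le\beta$ there. For $\|x_i\|\le2\varrho/3$, consider
$$u_i=(I-K^2)x_i-KN\psi(u_i).\tag{6}$$
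The right side takes values in the ball of radius $0.7\varrho$, where it is a contraction by Cauchy's estimate. So (6) has a unique solution, and $\psi$ represents $c_{-i}(x_i)=Kx_i+N\psi(u_i)$. This conjecture has norm at most $3\beta$ and maps $X_i$ contractively into the interior of $X_{-i}$. If $\varrho=3$, it belongs to $\mathcal C_{-i}$.

Conversely, let $c\in\mathcal C_{-i}$ have norm at most $4\beta$. Solving the contraction equation $x_i=u_i+Kc(x_i)$ for $\|u_i\|\le1$ gives its representative $\psi(u_i)=N^{-1}(c(x_i)-Kx_i)$. Both passages are Lipschitz in the supremum norms, with constants that may depend on $\epsilon$.

Now allow $\epsilon$ to be zero or complex. Call $\psi\in\mathcal B$ *admissible* if
$$\sup_{\|u\|\le1}\|N\psi(u)\|<\beta,\qquad \sup_{\|u\|\le1/2,\ \|v\|\le3}\|ND\psi(u)^\top w(v)\|<\beta.$$

**Lemma 3 (Response Map).** For admissible $\psi$ and $\|v\|\le3$, the equations
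$$\psi^+(v)=D\psi(\tilde u)^\top w(v),\qquad \tilde u=Kv+N\psi^+(v)-KN\psi(\tilde u)\tag{7}$$
have a unique solution with $\|\tilde u\|\le1/2$. The function $\psi^+$ on the ball of radius $3$ depends holomorphically on $(\epsilon,\psi)$ and is bounded on bounded sets.

If $\epsilon>0$ and $\psi$ represents $c_{-i}$, then $\psi^+$ represents a map whose graph is the solution set of (1) in $X_1\times X_2$.

*Proof.* Eliminate $\psi^+$ from (7). The resulting map of $\tilde u$ sends the ball of radius $1/2$ into the ball of radius $1/20$. By Cauchy's estimate it contracts the ball of radius $1/4$ by the factor $1/5$. This gives existence, uniqueness, and the stated dependence.

Let $x\in X_1\times X_2$ have coordinates $(u_i,u_{-i})=(u,v)$. Let $(\tilde u,N\psi(\tilde u))$ be the point of the conjectured graph above $x_i$. By (6), it is characterized by $\tilde u+KN\psi(\tilde u)=u+Kv$, and $\|\tilde u\|\le1/2$. The differential
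$$df_i(x)=\big(N^{-1}u,\,-N^{-1}w(v)\big)$$
vanishes on the tangent space at that point exactly when $u=ND\psi(\tilde u)^\top w(v)$. By uniqueness in (6) and (7), this is equivalent to $u=N\psi^+(v)$. ∎

We write $\Phi_\epsilon(\psi)=\psi^{++}$ for a full round, acting on functions of player 2's variables.

## 5 Limit Analysis via an Invariant Family

Throughout this section $\epsilon=0$. Then (7) gives $\tilde u=Kv$, apart from the components
$$\tilde u_{a_0^m}=\psi^+_{a_0^m}(v),\qquad \tilde u_{b_{-1}^m}=a_0^m-\psi_{a_0^m}(\tilde u).\tag{8}$$
The components of $\psi$ indexed by $s_i$, or by $b_t^m$ with $t\ne0$, have no effect on $\psi^+$. We call them *inert*.

### 5.1 Filtering Monomials

Put $\mathcal L\phi=D\phi(Kv)^\top w(v)$. The linearization of (7) will alternate between the following two *steps*:
$$\phi\mapsto D\phi(\hat u)^\top w+\sum_m y_m(\bar s)\,\pi_m\,\big[D\phi(\hat u)^\top w\big]_{a_0^m}\,\mathbf e[b_0^m],\tag{9a}$$
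$$\phi\mapsto\mathcal L\phi-\sum_my_m(s_2)\,b_0^m\,\phi_{a_0^m}(Kv)\,\mathbf e[a_{-1}^m].\tag{9b}$$
Here $\hat u=Kv+\sum_my_m(\bar s)a_1^m\pi_m\mathbf e[a_0^m]$, and the power series $y_m$ may change from step to step. Step (9a) acts on functions of player 2's variables, and (9b) on functions of player 1's. Both equal $\mathcal L$ when $y=0$.

The *legs* of a monomial are its output index and its factors $a_t^m,b_t^m$, counted with multiplicity. The latter are its *inputs*. An input of stage $t$ has *age* $t$, and an output of stage $t$ has age $t+1$, modulo $2T$. All ages in a monomial have the same parity.

Expand a step by the product rule. In an ordinary term, one factor is differentiated and becomes the output. The old output $o$ is replaced by a term of $w_o$, and every other factor is replaced by a term of $\hat u$ or $Kv$. There are two further kinds of terms:

- In the sum in (9a), the differentiated input $a_0^m$ is replaced by the output $b_0^m$ and a term of $y_m\pi_m$.
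- In the sum in (9b), nothing is differentiated, and the output $a_0^m$ is replaced by the output $a_{-1}^m$ and the input $b_0^m$. Call this a *setback*.

Inputs $a_3^l$ arising from $\bar s$ are *born*. Every other new leg is a *child* of the leg it replaces. A *history* is a sequence of nonzero terms obtained by successive steps, with these choices recorded. A step lowers degree by at most one, so each Taylor coefficient of an iterate is a finite sum over histories.

For $3\le t\le 2T-1$, give the output $a_{t-1}^m$ the letter $\omega_{t-1}^m$, the input $a_t^m$ the letter $\omega_t^m$, and the input $b_t^m$ the remaining letter. Call these inputs $a_t^m$ *due*. Histories obey three rules.

**(R1)** A child is one age older than its parent, except that a setback takes age 1 to age 0. The two legs created by a setback cannot have an output $a_0^l$ as a child. So a line of descent has at most one setback between ages $2T-1$ and $3$.

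**(R2)** In any step but the last, a leg of age $3\le t\le2T-2$ has exactly one child, with the same lane and letter. Indeed, $a_t^m$ must be differentiated, since otherwise it is evaluated at zero. The input $b_t^m$ cannot be differentiated, since the output would be inert. The claim now follows from the last two rows of the table.

**(R3)** No monomial but the last has two due legs, since at most one factor is differentiated.

For even $t$, a *pure* monomial of age $t$ is one of the form $s_2^k\,a_t^mb_t^m\,\mathbf e[a_{t-1}^m]$. If $4\le t\le2T-2$, two steps send it to $\kappa^{2k}$ times the corresponding pure monomial of age $t+2$. Terms with a born leg die by (R3).

**Lemma 4 (Filtering).** Suppose a history has a leg of age $T$ at time $n$ and continues at least to time $n+T-2$. Suppose also that every leg at time $n$ descends from a leg of age 3. Then the monomial at time $n$ is pure of age $T$.

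*Proof.* Follow the given leg, in lane $m$ say, to a time $n'\in\{n,n+2,n+4\}$. Take any other leg at time $n'$, and follow its line from its most recent ancestor of age 3, in lane $m'$ say.

While both lines pass through the ages $3,\dots,2T-1$, their ages differ by a constant even number $\Delta$. If the second leg has age at least 3 at time $n'$, then $|\Delta|\le T$. Otherwise, by (R1), its line had age $2T-1$ at most five steps earlier, so $T-4\le\Delta\le T+4$.

If $(m',\Delta)\ne(m,0)$, then Lemma 1(b) and (R2) give a time, no later than $n+T-4$, at which both lines are due. This contradicts (R3). Hence at each of the three times $n'$, all legs have the same age and lane. By (R2), the legs at these times correspond bijectively, with their letters.

At each of the three times at most one leg is due, by (R3). At least one is due, since otherwise the next output would be inert. By Lemma 1(a), each letter therefore occurs exactly once. This is purity. ∎

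### 5.2 The Invariant Family

For $z\in\mathcal Z$ with $\|z\|<R$, define
$$P_0(z)=\sum_mz_m(s_2)\,a_0^mb_0^m\,\mathbf e[a_{-1}^m],\qquad P_1(z)=P_0(z)^+,\qquad P_{t+1}(z)=\mathcal LP_t(z)\quad(t\ge1).$$
The function $P_0(z)$ is admissible by (5). For $\mathbf z=(z^0,\dots,z^{T-1})$, put
$$\iota(\mathbf z)=\sum_{t=0}^{T-1}P_{2t}(z^t),\qquad \sigma(\mathbf z)=\big(\mathcal F(z^{T-1}),z^0,\dots,z^{T-2}\big).$$
Note that $\sigma^T$ applies $\mathcal F$ to each entry.

**Proposition 1 (Invariance).** The map $\iota$ is a continuous polynomial map. If $\|z^t\|<R$ for all $t$, then $\iota(\mathbf z)$ and $\iota(\mathbf z)^+$ are admissible, with both suprema at most $\beta/2$, and
$$\iota(\mathbf z)^+=\sum_tP_{2t+1}(z^t),\qquad \Phi_0(\iota(\mathbf z))=\iota(\sigma\mathbf z).\tag{10}$$

*Proof.* By (8), the non-inert components of $P_1(z)$ are
$$[P_1]_{a_0^m}=z_m(\bar s)\,a_1^m\pi_m,\qquad [P_1]_{b_0^m}=z_m(\bar s)^2a_1^m\pi_m^2.$$
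Its only other component is $[P_1]_{s_2}=\sum_m (z_m'z_m)(\bar s)\,(a_1^m\pi_m)^2$. As $\mathcal L$ is bounded, every $P_t$ is a continuous polynomial in $z$.

Write $A=\sum_la_2^l$ and evaluate $z,p$ at $\kappa^2s_2$. The only components of $P_2$ are
$$[P_2]_{a_1^m}=z_m(p_m+A)\,w_{a_0^m}+z_m^2(p_m+A)^2\,w_{b_0^m}.$$
The non-inert components of $P_3$ are therefore
$$[P_3]_{a_2^m}=\Big(\sum_lb_3^l\Big)\Big(\gamma^\top z+\sum_l\big[\Lambda z+Q(pz^2)\big]_l\,a_3^l\Big),$$
with $z,p$ now evaluated at $\kappa^2\bar s=\kappa^3s_1+\sum_l\lambda_la_3^l$. In particular, the coefficient of $a_3^mb_3^m\mathbf e[a_2^m]$ is
$$\big[\Lambda z+Q(pz^2)+\lambda\gamma^\top z'\big]_m(\kappa^3s_1).$$

All legs in $P_3$ have age 3. By Lemma 4, a history from $P_3$ to $P_{2T-2}$ is pure at age $T$. By (R2), it began with a monomial $s_1^ka_3^mb_3^m\mathbf e[a_2^m]$. Each step dilates the coefficient function of such a term by $\kappa$. Hence $P_{2T-2}(z)$ consists of pure monomials, and
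$$P_{2T}(z)=P_0(\mathcal F(z)).$$

It remains to check that the summands of $\iota(\mathbf z)$ do not interact. Among them, only $P_0$ contains a variable $a_0^m$. So (5) gives the admissibility bounds for $\iota(\mathbf z)$, and (8) gives the first identity in (10). The bounds for $\iota(\mathbf z)^+$ follow, because $N=0$ on player 1's space.

Among the summands of $\iota(\mathbf z)^+$, only $P_1$ has an $a_0^m$ component. That component is divisible by $a_1^m$, so it vanishes at $Kv$. The next response thus has $\tilde u=Kv$ and is given by $\mathcal L$. ∎

The next proposition shows that, to first order, every perturbation becomes tangent to the family in finite time.

**Proposition 2 (Perturbation Dynamics).** For $\mathbf z\in Z^T$ there are uniformly bounded linear maps $\mathcal R_{\mathbf z}$, from real perturbations to $\mathcal Z^T$, such that
$$D\Phi_0^{4T}(\iota(\mathbf z))=D\iota(\sigma^{4T}\mathbf z)\,\mathcal R_{\mathbf z}.$$

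*Proof.* Differentiate (7) in a direction $\dot\psi$. At $\iota(\mathbf z)$, only the components $\tilde u_{a_0^m}$ vary, by $\dot\psi^+_{a_0^m}$. Since
$$\partial_{a_0^m}\iota(\mathbf z)=z^0_m(s_2)\,b_0^m\,\mathbf e[a_{-1}^m],$$
the result is (9a) with $y=z^0$, plus an inert $s_2$ component that we may drop.

At $\iota(\mathbf z)^+$, only the components $\tilde u_{b_{-1}^m}$ vary. They vary by $-\dot\psi_{a_0^m}(Kv)$, because $P_1$ does not depend on them. These variables occur only in $P_{2T-1}(z^{T-1})$, through the terms $a_{-1}^mb_{-1}^m\mathbf e[a_{-2}^m]$. The result is (9b) with $y=\mathcal F(z^{T-1})$.

Consider a history of $6T$ steps, that is, $3T$ rounds. By (R1), every leg at a time $n\ge2T+2$ is, or descends from, a leg of age 3 at most $2T+2$ steps earlier. Apply this to the output at time $4T$. By (R2), its ancestor of age 3 has a descendant of age $T$ at some time $n\in[3T-5,5T-3]$. Lemma 4 applies at that time. So the history passes through a pure monomial of age 0 at time $n+T\le6T$.

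At round $k$, a pure monomial of age 0 has the form $D\iota(\sigma^k\mathbf z)\boldsymbol\zeta$. By (10), a linearized round preserves this form and acts on $\boldsymbol\zeta$ by $D\sigma$. Split each history at its first pure monomial of age 0 and sum. We obtain
$$\dot\psi^k=D\iota(\sigma^k\mathbf z)\boldsymbol\zeta^k,\qquad \boldsymbol\zeta^{k+1}=D\sigma(\sigma^k\mathbf z)\boldsymbol\zeta^k\qquad(k\ge3T),$$
where the entries of $\boldsymbol\zeta^k$ are, for now, formal power series.

The first entry of $\boldsymbol\zeta^k$ consists of the coefficients of $a_0^mb_0^m\mathbf e[a_{-1}^m]$ in $\dot\psi^k$. For $k\le4T$, Cauchy's estimate shows that it is a uniformly bounded linear function of $\dot\psi^0$ with values in $\mathcal Z$. Every entry of $\boldsymbol\zeta^{4T}$ was the first entry in one of the rounds $3T+1,\dots,4T$. So $\mathcal R_{\mathbf z}\dot\psi^0=\boldsymbol\zeta^{4T}$ has the required properties. ∎

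## 6 Equilibrium Stability

We return to $\epsilon>0$, beginning with the second order conditions.

**Lemma 5 (Second Order Conditions).** There is $\rho_0>0$ with the following property. For $0\le\epsilon<\rho_0$ and real $\psi$ within $\rho_0$ of $\iota(Z^T)$, the functions $\psi^+$ and $\psi^{++}$ are defined, with uniformly bounded first and second derivatives in $(\epsilon,\psi)$. For $\epsilon>0$ they represent the successive responses of Definition 1.

*Proof.* Proposition 1 leaves a uniform margin in the admissibility bounds. By Lemma 3, both maps are bounded and holomorphic on a uniform complex neighborhood. Cauchy's estimate then bounds their derivatives.

Only the minimization property remains. Let $\psi$ now denote the representative of the conjecture held by either player $i$. Fix a solution $x$ of (1) and put $\eta=x_{-i}-c_{-i}(x_i)$. By (6), the trial actions $x_i'\in X_i$ correspond diffeomorphically to points $u$ in the real ball of radius $1/2$. Up to a constant, the cost in Definition 1 is
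$$\tfrac12(u-K\eta)^\top N^{-1}(u-K\eta)+H(u),\qquad H=\tfrac12\psi^\top\Gamma N\psi-w(\eta)^\top\psi.$$
The Hessian of $H$ is uniformly bounded on that ball. The diagonal matrix $N^{-1}$ equals $1$ on the coordinates $a_0^m$ and is at least $\epsilon^{-2}$ on all others.

For player 1, who owns no $a_0^m$, the cost is therefore strongly convex in $u$ when $\epsilon$ is small. For player 2, the $a_0$-by-$a_0$ block of the Hessian of $H$ is $O(\rho_0)$. Indeed, $\iota(\mathbf z)$ is affine in these variables, and $N\psi=0$ at $\epsilon=0$. A Schur complement again gives strong convexity for small $\rho_0$. In both cases the stationary point is the unique minimizer and is nondegenerate. ∎

Define $\operatorname{out}(z)=(\gamma_mp_m(0)z_m(0))_m$. The *readout* of an action $x_1$ is the vector of its coordinates $a_1^m$, divided by $\epsilon^2$.

**Proposition 3 (Realization).** Let $\delta>0$, and specify finitely many attracting fixed points of $\mathcal F$ in $Z$. There is $\rho>0$ such that the following hold for all small $\epsilon>0$.

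a. Suppose the representative of $c_1^0$ is within $\rho$ of $\iota(\mathbf z)$, with $\mathbf z\in Z^T$. Then the iteration is defined for all time. For each $k$ there is $z\in Z$ such that the readouts of $x_1(k)$ and $x_1(k+T)$ are within $\delta$ of $\operatorname{out}(z)$ and $\operatorname{out}(\mathcal Fz)$. For $k=0$ one may take $z=z^0$.

b. Each specified fixed point $z^*$ gives a stable CCVE. Its representative is within $\delta$ of $\iota(z^*,\dots,z^*)$, and the readout of its outcome is within $\delta$ of $\operatorname{out}(z^*)$. It persists as a stable CCVE under small changes of the cost coefficients.

*Proof.* We first compute the readout. Let $\psi$ represent $c_2^k$. The graphs of $c_2^k$ and of its response meet at one point, since both maps are contractions. By Lemma 5, this point gives $x_1(k)$. Its coordinate $u=u_1$ satisfies
$$u=ND\psi(u)^\top w(N\psi(u))=O(\epsilon^2).$$
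The rows $a_1^m$ of $K$ vanish, so the readout consists of the $a_1^m$ components of $D\psi(u)^\top w(N\psi(u))$. At $\epsilon=0$, $u=0$ and $\psi=\iota(\mathbf z)^+$, the formula for $P_1$ shows that these equal $\operatorname{out}(z^0)$. Therefore, if $\psi^k$ represents $c_1^k$,
$$\text{readout of }x_1(k)=\operatorname{out}(z^0)+O\big(\epsilon+\|\psi^k-\iota(\mathbf z)\|\big).\tag{11}$$

(a) For $\|\phi\|\le\rho$, Taylor's formula and Proposition 2 give, uniformly in $\mathbf z\in Z^T$,
$$\Phi_\epsilon^{4T}(\iota(\mathbf z)+\phi)=\iota\big(\sigma^{4T}\mathbf z+\mathcal R_{\mathbf z}\phi\big)+O(\rho^2+\epsilon).$$
Every entry of $\sigma^{4T}\mathbf z$ lies in $\mathcal F(Z)$. Since $Z$ is trapping, the argument of $\iota$ lies in $Z^T$ for small $\rho$. The error is less than $\rho$ if we take first $\rho$ and then $\epsilon$ small.

By induction, every $\psi^k$ lies within $O(\rho)$ of some $\iota(\tilde{\mathbf z})$ with $\tilde{\mathbf z}\in Z^T$. Then $\psi^{k+T}$ lies within $O(\rho)$ of $\iota(\sigma^T\tilde{\mathbf z})$. Now apply (11).

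(b) Let $\mathbf z=(z^*,\dots,z^*)$. By Proposition 2 and (10),
$$\big(D\Phi_0(\iota(\mathbf z))\big)^{4T+k}=D\iota(\mathbf z)\,\big(D\sigma(\mathbf z)\big)^k\,\mathcal R_{\mathbf z}.$$
The right side decays exponentially in $k$. So $D\Phi_0(\iota(\mathbf z))$ has norm below one in an equivalent norm. By Lemma 5, for small $\epsilon$ the map $\Phi_\epsilon$ contracts a small ball about $\iota(\mathbf z)$ into itself. Its fixed point is within $O(\epsilon)$ of the center and yields a CCVE.

Responses extend to radius 3 with Lipschitz dependence. The translations in Section 4 therefore give stability in the sense of Definition 2, and (11) gives the readout.

Finally, fix $\epsilon$ and perturb the costs. The affine CCVE of Lemma 2 persists by the implicit function theorem. Let $u_i$ be the deviation of $x_i$ from its new affine response. Consistency says that $\partial f_i/\partial u_i$ vanishes on $\{u_i=0\}$. So, up to constants, the new costs again have the form (4), with nearby $K,N,\Gamma,g$ and a nearby origin. Here $N$ is symmetric but need not be diagonal.

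Equation (7) still holds and depends smoothly on these data. The admissibility, convexity, and contraction estimates are strict, so they persist. ∎

## 7 Multiplicity & Universality

**Theorem 1 (Unbounded Multiplicity).** Let $d=3201$. For every $J\ge1$ and $\delta\in(0,1)$, there are boxes $X_i\subset\mathbb R^d$, polydiscs $\Omega_i$, and a nonempty open set of $\delta$-regular quadratic games, each of which has at least $J$ stable non-affine CCVE with distinct outcomes.

The proof uses a program of fixed width with many attracting fixed points. Take $W=4$ and $T=400$, for which the left side of (2) is less than $0.9$. Fix $\kappa=1/300$ and define
$$\mathcal F_\mu(e,\theta,\varphi,\chi)(s)=\big[\,2e-e^2,\ \ \theta+\mu\chi,\ \ e-s\theta\varphi,\ \ \varphi+\theta'+\chi'\,\big](\nu s).\tag{12}$$
In the coordinates $z=(e,\theta+\varphi,\theta-\varphi,\theta+\chi)$, this has the form (3) with $p=(1,s,s,1)$ and $\lambda=\gamma=(0,0,0,1)^\top$. Here we use $4\theta\varphi=z_2^2-z_3^2$.

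**Lemma 6.** For every $J$ and all sufficiently small $\mu>0$, the map (12) has at least $J$ attracting fixed points with $e\equiv1$, $\chi(0)=0$, and distinct values of $\theta(0)$.

*Proof.* Consider the operators $\mathcal M\varphi(s)=\nu s\,\varphi(\nu s)$ and $\mathcal D\chi(s)=\chi'(\nu s)$. We have
$$\|\mathcal M^k\|\le\nu^{k(k+1)/2},\qquad \mathcal D^k\chi(s)=\nu^{k(k-1)/2}\chi^{(k)}(\nu^ks).$$
By Cauchy's estimate, both operators have spectral radius zero.

For $\mu=0$ and each $\alpha\in\mathbb R$, there is thus a fixed point $z_\alpha$ given by
$$e\equiv1,\qquad\theta\equiv\alpha,\qquad \varphi(s)=\sum_k\nu^{k(k+1)/2}(-\alpha s)^k,\qquad \chi=\sum_k\mathcal D^k[\varphi(\nu\,\cdot)].$$
At this point
$$\chi(0)=q(\alpha):=\sum_{k\ge0}k!\,\nu^{k(k+1)}(-\alpha)^k.$$

We locate the zeros of the entire function $q$ by the classical dominant-term argument (compare Hutchinson, 1923). On the circle $|\alpha|=\nu^{-2k-1}/(k+1)$, the ratio of the moduli of terms $j+1$ and $j$ is
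$$\frac{j+1}{k+1}\,\nu^{2(j-k)+1}.$$
This is at most $\nu$ for $j\ge k$ and at least $1/(2\nu)$ for $j<k$. So term $k$ dominates the sum of the others, and by Rouché's theorem there are exactly $k$ zeros inside the circle.

Each annulus between consecutive circles therefore contains one zero, which must be simple and real. The sign of $q'$ alternates along these zeros. Choose $J$ of them with $q'<0$, and let $\alpha^*$ be one.

The derivative $D\mathcal F_0(z_\alpha)$ is block triangular. Its diagonal blocks are $0$, dilation by $\nu$, $-\alpha\mathcal M$, and $\mathcal D$. It preserves the functional $\theta(0)$, and by the Schwarz lemma its spectral radius on the kernel of that functional is at most $\nu$. Thus $1$ is a simple eigenvalue, with eigenvector $\partial_\alpha z_\alpha$.

For $(\alpha,\mu)$ near $(\alpha^*,0)$, prescribe $\theta(0)=\alpha$. The implicit function theorem solves all the fixed point equations except the constant term of the second, and the solution has $e\equiv1$. The remaining equation is $\mu\chi(0)=0$, where $\chi(0)=q(\alpha)+O(\mu)$. A second application gives a solution with $\chi(0)=0$ and $\alpha=\alpha^*+O(\mu)$.

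Normalize the perturbed eigenvector by $\dot\theta(0)=1$. The second component of (12) shows that its eigenvalue is
$$1+\mu\dot\chi(0)=1+\mu q'(\alpha^*)+O(\mu^2).$$
This has modulus below one for small $\mu>0$. The rest of the spectrum stays in the disc of radius $1/2$. ∎

*Proof of Theorem 1.* Fix $\mu$ as in Lemma 6. Let $Z$ be a union of small balls about the $J$ fixed points, each in a norm for which $\mathcal F_\mu$ contracts. Then $Z$ is trapping. The game (4) has dimension $2\cdot4\cdot400+1=3201$, and it is $\delta$-regular for small $\epsilon$ by Lemma 2.

Apply Proposition 3(b) with a sufficiently small tolerance. The resulting stable CCVE have distinct outcomes, because $\operatorname{out}(z)_4=\theta(0)$ at the fixed points. They are not affine, because their representatives contain $a_0^1b_0^1\mathbf e[a_{-1}^1]$ with coefficient near $e(0)=1$. All these properties persist for nearby games. ∎

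**Theorem 2 (Universality).** Let $F\in C^1(\mathbb R^n,\mathbb R^n)$ map a nonempty compact set $Y$ into its interior, and let $\delta\in(0,1)$. There are a $\delta$-regular quadratic game on compact boxes, an integer $\tau\ge1$, and a continuous family $(c^y)_{y\in Y}$ in $\mathcal C_1$ with the following property.

From every $c_1^0$ sufficiently near $c^y$, the iteration is defined for all time. The first $n$ coordinates $y_k$ of $x_1(k)$ satisfy
$$|y_0-y|<\delta,\qquad |y_{k+\tau}-F(y_k)|<\delta\quad\text{for all }k\ge0.$$

*Proof.* By uniform approximation on a neighborhood of $Y$, we may assume $F$ is polynomial. Products are linear combinations of squares, so we can write $F=E_L\circ\dots\circ E_1$, where
$$E_j(y)=\zeta_j+\Lambda_jy+Q_jy^2$$
and the intermediate dimensions may vary.

Define $\hat F$ on tuples $(y^0,\dots,y^{L-1},e)$ by the simultaneous updates
$$y^j\leftarrow e\,\zeta_j+\Lambda_jy^{j-1}+Q_j(y^{j-1})^2\quad(1\le j\le L),\qquad e\leftarrow2e-e^2,$$
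where $y^L$ means $y^0$. Put $Y_0=Y$. For $1\le j<L$, let $Y_j$ be a compact neighborhood of $E_j(Y_{j-1})$, chosen small enough that $E_L(Y_{L-1})\subset\operatorname{int}Y$. For small $\eta>0$, the map $\hat F$ sends
$$\hat Y=Y_0\times\dots\times Y_{L-1}\times[1-\eta,1+\eta]$$
into its interior. On $\hat Y$, the first block of $\hat F^L$ is $F(y^0)+O(\eta)$.

The map $\mathcal F(z)(s)=\hat F(z(\nu s))$ is a program with $\lambda=0$ and all $p_m=\gamma_m=1$. Thus $\operatorname{out}(z)=z(0)$. By the Schwarz lemma, the set
$$Z=\{z:\ z(0)\in\hat Y,\ \|z-z(0)\|\le1\}$$
is trapping for small $\kappa$.

For $y\in Y$, take the constant function $z\in Z$ whose first block is $y$ and whose other blocks are fixed. Then $\iota(z,\dots,z)$ is a polynomial, and $N\iota(z,\dots,z)=O(\epsilon^2)$ on the ball of radius 3. It therefore represents some $c^y\in\mathcal C_1$, depending continuously on $y$.

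By Proposition 3(a), the readouts stay arbitrarily near $\hat Y$ and follow $\hat F$ with delay $T$ and arbitrarily small error. Applying this $L$ times, with $\eta$ small, gives the claim for their first block, with $\tau=LT$. Finally, rescale and reorder player 1's coordinates so that this block is the first $n$ coordinates of $x_1$. The game is $\delta$-regular by Lemma 2. ∎

**Corollary 1 (Chaos).** For each $\delta\in(0,1)$, there are a $\delta$-regular quadratic game and an integer $\tau$ with the following property. Every infinite sequence of signs occurs, for some initial conjecture, as the signs of the first coordinate of $x_1(0),x_1(\tau),x_1(2\tau),\dots$.

*Proof.* Take $F(y)=3\cos(\pi y)$ and $Y=[-4,4]$ in Theorem 2, and start from $c^y$. Each $y_{j\tau}$ is continuous in $y$, and the range of $y_0$ contains $[-2,2]$.

Suppose the range of $y_{j\tau}$ on a closed interval contains $[-2,2]$. For either sign, some closed subinterval has range exactly $\pm[1,2]$. Since $F(\pm1)=-3$ and $F(\pm2)=3$, the range of $y_{(j+1)\tau}$ on that subinterval again contains $[-2,2]$. The resulting nested intervals have a common point. ∎

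## 8 Discussion & Open Questions

Stability selects a single CCVE within the affine class. For analytic conjectures on boxes, strong convexity and an arbitrarily large spectral gap in $M_2^{-1}M_1$ give neither a dimension-dependent bound on the number of stable equilibria nor a guarantee of convergence.

Our games are badly conditioned, and the dimension 3201 has not been optimized. It would be interesting to find the least dimension with unbounded multiplicity, and to decide whether scalar actions suffice. We also leave open whether similar examples exist with conjectures that satisfy (1) on all of $\mathbb R^d$.
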